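# PERIODIC (s, S) POLICIES APPROXIMATE OPTIMAL JOINT REPLENISHMENT FOR INDEPENDENT DEMANDS AND EVERY SUBMODULAR SETUP COST

Claude

*Autonomous unpublished manuscript*

We consider $n$ items with linear holding and backlogging costs and fixed lead times. The setup cost of an order is an arbitrary monotone submodular function of the set of items ordered. Demands are independent across items, i.i.d. over time, and take finitely many integer values. We show that each item can follow its own $(s,S)$ rule, with a reorder level that depends only on the date, at an average cost of at most $49+32m$ times that of the best centralized policy. The integer $m$ is bounded if the ratios of backlogging to holding cost rates are bounded, and it is $O(\log n/\log\log n)$ in all cases. For bounded ratios, the guarantee is thus independent of the number of items, the setup cost function, the demand distributions and the lead times. A closely related policy with the same guarantee, up to a factor $1+\varepsilon$, can be found in randomized polynomial time.

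*Subject classifications:* Inventory/production, multi-item: joint setup costs. Inventory/production, stochastic: performance guarantees for $(s,S)$ policies.

---

For a single item with a setup cost, an $(s,S)$ policy is optimal, and Zheng and Federgruen (1991) showed that finding one takes little more work than evaluating one. When items share suppliers, vehicles or machines, the cost of an order depends on the set of items in it, and the best decision for one item depends on the inventory positions of all the others. Even for two items, the optimal policy need not have a simple form (Ignall 1969). We ask how much of the simplicity of the single item model survives.

Our answer concerns independent demands, linear holding and backlogging cost rates $h_i$ and $p_i$, and monotone submodular setup costs. Let $m$ be the smallest positive integer such that

$$\text{(i)}\ \ m!\ge \max_i p_i/h_i\qquad\text{or}\qquad\text{(ii)}\ \ m\ge3\ \text{ and }\ (m-3)!\ge 3n. \tag{1}$$

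For example, $m\le4$ if no ratio $p_i/h_i$ exceeds 24. We prove that items which never observe one another, and share only a calendar, can come within a factor $49+32m$ of the optimum. The constants are large. The point of the result is that for bounded ratios they do not grow with the system, whereas optimizing each item separately can lose a factor that grows with $n$.

With constant deterministic demands, the corresponding theory is well established. Power-of-two policies (Roundy 1985) are within 2% of optimality for all monotone submodular setup costs (Federgruen and Zheng 1992; Federgruen, Queyranne and Zheng 1992). With random demands, attention has centered on one major setup cost plus item-specific minor ones, and on heuristics; see Balintfy (1964), Federgruen, Groenevelt and Tijms (1984), Atkins and Iyogun (1988), Viswanathan (1997), and Ata, van Eekelen and Zhong (2025). The closest guarantee known to us is that of Mari et al. (2024), who obtain a constant factor for Poisson orders on a tree when no stock can be held. We know of no earlier guarantee independent of $n$ for stochastic inventory systems with general submodular setup costs.

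The deterministic theory gives each item one reorder interval and bounds the optimum by dividing the setup cost among the items. Under random demands that bound can be off by a factor of order $n$. We instead give an interval to each *demand size* of each item, and charge each demand for the setup cost that it adds to the more urgent demands near it in time. The analysis shows that these random charges pay for the calendar, and that no policy can avoid more than a fixed fraction of them without a comparable inventory cost.

Section 1 describes the model and the policies. Section 2 derives upper bounds for their cost and lower bounds for the optimum. Section 3 gives the algorithm, its complexity and the main theorem. Section 4 contains examples, and Section 5 treats unbounded demands, make-to-order systems and routing costs. Related results and the sources of our techniques are discussed in the Appendix.

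## 1. NOTATION AND PRELIMINARIES

Consider items $i=1,\dots,n$ and periods $t=1,2,\dots$, with full backlogging. Let

- $D_{it}$ = the demand for item $i$ between the ordering decisions of periods $t-1$ and $t$;
- $y_{it}$ = its inventory position after ordering in period $t$, so that $y_{it}\ge y_{i,t-1}-D_{it}$;
- $O_t$ = the set of items ordered in period $t$, that is, those for which this inequality is strict;
- $K(B)$ = the setup cost of ordering the set of items $B$;
- $G_i(y)=E[h_i(y-\xi_i)^++p_i(\xi_i-y)^+]$, with $h_i,p_i>0$.

The cost in period $t$ is $K(O_t)+\sum_iG_i(y_{it})$. Here $\xi_i$ is any integer-valued random variable with finite mean. The usual choice is the demand over the item's lead time plus one period. The choice $\xi_i=0$ represents immediate delivery after demand is seen.

The $D_{it}$ are mutually independent. For each $i$ they are distributed as a variable $D_i$ that takes finitely many nonnegative integer values and is not identically zero.

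We assume that $K(\emptyset)=0$ and that the marginal cost
$$K(i\mid B)=K(B\cup\{i\})-K(B)$$
is nonnegative and nonincreasing in $B$. In other words, $K$ is monotone and submodular, and hence subadditive. We take $K(\{i\})>0$, since an item that is free to order can be treated separately.

Let $c^*$ be the infimum of the long-run average expected cost (a limit superior) over all nonanticipative policies, including randomized and history-dependent ones. Let $y_i^*$ be an integer minimizer of $G_i$, and put $G^0=\sum_iG_i(y_i^*)\le c^*$. By Jensen's inequality, and because the slopes of $G_i$ lie in $[-p_i,h_i]$,

$$h_i(y-E\xi_i)^++p_i(E\xi_i-y)^+\le G_i(y)\le G_i(y_i^*)+h_i(y-y_i^*)^++p_i(y_i^*-y)^+. \tag{2}$$

Our policies always order item $i$ up to a level $S_i=y_i^*+\beta_i$ with $\beta_i\ge0$. We start them at these levels, which does not affect long-run averages. With $Z_{it}=S_i-y_{it}$, the cost of such a policy is, by (2), at most the long-run average of

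$$G^0+EK(O_t)+\sum_i\big[h_i\beta_i+p_iE(Z_{it}-\beta_i)^+\big]. \tag{3}$$

We call this average the *nominal cost*.

### Types and Schedules

A *type* $a=(i,d)$ consists of an item and a size $d\ge1$ with $\lambda_a=\Pr\{D_i=d\}>0$. We write $d_a$ for its size and $\mathcal A$ for the set of all types. For $A\subseteq\mathcal A$, let $R_A(L)$ be the set of items that have a demand with type in $A$ during $L$ given periods. Define

$$F(A,L)=EK(R_A(L)),\qquad f(A,L)=F(A,L)/L .$$

If $\alpha_i$ is the total probability of the types of item $i$ in $A$, the items belong to $R_A(L)$ independently, with probabilities $1-(1-\alpha_i)^L$.

A *schedule* gives each type an integer *level* $\ell(a)\le J$, possibly negative, where $J\ge1$. Put
$$\tau_a=2^{\ell(a)},\qquad L_j=\max(1,2^j),\qquad T_a=L_{\ell(a)},\qquad A_j=\{a\in A:\ell(a)\le j\}.$$

Two quantities associated with a schedule measure its setup and inventory costs. For positive integers $c$, let

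$$M_A(c)=\sum_{j\in\mathbb Z}\big[f(A_j,cL_j)-f(A_{j-1},cL_j)\big],\qquad M=M_{\mathcal A}(4). \tag{4}$$

Next, let $W_{iA}(u)$ be the sum of $\tau_a\lambda_a$ over the types of item $i$ in $A$ with $d_a\ge u$, and let

$$\psi_i(w)=\min\{p_iw,\ h_i(1+w)/2\},\qquad C(A)=\sum_i\int_0^\infty\psi_i(W_{iA}(u))\,du. \tag{5}$$

The two branches of the concave function $\psi_i$ correspond to backlogging the $u$th unit of a demand and to covering it with stock.

### The Calendar Policy

Let $b_i$ be the largest integer $u\ge1$ at which $w=W_{i\mathcal A}(u)$ satisfies $p_iw>h_i(1+w)/2$, and let $b_i=0$ if there is none. With sums taken over the types of item $i$, define

$$\mu_i=\sum_a\tau_a\lambda_a\min(d_a,b_i),\qquad \nu_i=\sum_a\tau_a\lambda_a(d_a-b_i)^+,\qquad \sigma_i=b_i+\lfloor\mu_i\rfloor .$$

Since $W_{i\mathcal A}$ is nonincreasing, item $i$ contributes

$$C_i=h_i(b_i+\mu_i)/2+p_i\nu_i \tag{6}$$

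to $C(\mathcal A)$. Note that $\sigma_i\ge\max(b_i,\mu_i)$.

The *calendar policy* of the schedule uses $\beta_i=(m-1)\sigma_i$. A demand of type $a$ in period $t$ *falls due* in the first period $t'\ge t$ that is a multiple of $T_a$. An item is ordered up to $S_i$ whenever a demand that has occurred since its last order falls due.

If condition (i) of (1) fails, we add one rule. An *emergency order*, also up to $S_i$, is placed whenever the sum of $\min(D_{it},b_i)$ since the item's last order exceeds $\beta_i$.

## 2. PROPERTIES OF THE COST FUNCTIONS AND BOUNDS FOR c*

Throughout this section the schedule is fixed and arbitrary. We begin with the properties of $F$ and $M_A$.

**Lemma 1.**

a. *$f(\cdot,L)$ is monotone and submodular, and $f(A,2L)\le f(A,L)\le2f(A,2L)$.*

b. *$M_A(c)\le2M_A(2c)$, and $f(A_j,cL_j)\le M_A(c)$ for all $j$.*

c. *If $A$ and $B$ are disjoint sets of types, then $F(B,L)\le2F(A\cup B,L)-F(A,2L)$.*

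**Proof.** a. The first assertion follows from $R_{A\cup B}(L)=R_A(L)\cup R_B(L)$. For the second, note that $R_A(2L)$ is the union of two independent copies $R,R'$ of $R_A(L)$.

b. Define
$$\Gamma(A,L)=2F(A,L)-F(A,2L)=E[K(R)+K(R')-K(R\cup R')].$$
Adding an item $i$ to $R$ raises the expression in brackets by $K(i\mid R)-K(i\mid R\cup R')\ge0$, and the same holds for $R'$. Hence $\Gamma$ is nonnegative and nondecreasing in both arguments.

The terms of (4) with $j\le0$ add up to $f(A_0,c)$, and $f(A,L)\to0$ as $L\to\infty$. Summation by parts therefore gives

$$M_A(c)=\sum_{j\ge0}\big[f(A_j,c2^j)-f(A_j,c2^{j+1})\big]=\sum_{j\ge0}\frac{\Gamma(A_j,c2^j)}{c2^{j+1}}. \tag{7}$$

Doubling $c$ doubles each denominator and does not decrease any numerator, which proves the first inequality. For the second, keep the terms of (7) with index at least $\max(j,0)$ and replace their sets by $A_j$. The resulting sum telescopes to $f(A_j,cL_j)$.

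c. Let $Y$ be a copy of $R_B(L)$ independent of $R$ and $R'$. By submodularity and monotonicity,
$$K(Y\cup R)+K(Y\cup R')\ge K(R\cup R')+K(Y).$$
Let $\alpha_i$ and $\alpha_i'$ be the probabilities of item $i$'s types in $A$ and in $B$. Items are absent from $Y\cup R$ independently, with probabilities
$$(1-\alpha_i)^L(1-\alpha_i')^L\ge(1-\alpha_i-\alpha_i')^L.$$
Hence $EK(Y\cup R)\le F(A\cup B,L)$, and likewise for $R'$. Taking expectations proves part c. ∎

Let $N_j$ be the set of types with $T_a=2^j$, for $j=0,\dots,J$. The calendar policy serves these types without relying on the orders placed for more urgent ones, although (4) counts only their marginal cost. Lemma 2 shows that this loses a constant factor, however many levels there are.

**Lemma 2.** *The average setup cost of the calendar policy, excluding emergency orders, is at most $\sum_{j=0}^Jf(N_j,2^j)\le12M$.*

**Proof.** Apart from emergencies, the items ordered in period $t$ lie in the union, over all $j$ with $2^j$ dividing $t$, of the sets $R_{N_j}(2^j)$ formed from the last $2^j$ periods. Subadditivity gives the first bound.

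By Lemma 1c,
$$f(N_j,2^j)\le2\big[f(\mathcal A_j,2^j)-f(\mathcal A_j,2^{j+1})\big]+2\big[f(\mathcal A_j,2^{j+1})-f(\mathcal A_{j-1},2^{j+1})\big],$$
where the last term is read as zero for $j=0$. By (7) and (4), the sum over $j$ is at most $2M_{\mathcal A}(1)+2M_{\mathcal A}(2)$. This is at most $8M+4M$ by Lemma 1b. ∎

**Lemma 3.** *The nominal cost of the calendar policy is at most*

a. *$G^0+12M+2mC(\mathcal A)$ if condition (i) of (1) holds;*

b. *$G^0+20M+2(m-1)C(\mathcal A)$ otherwise.*

**Proof.** We use the following inequality. If $x_1,x_2,\dots$ are finitely many independent random variables in $[0,1]$ with $\sum_rEx_r\le1$, then for every integer $k\ge1$,

$$E\Big(\sum_rx_r-(k-1)\Big)^+\le\frac1{k!}. \tag{8}$$

Indeed, $(\sum_rx_r-k+1)^+$ is at most the $k$th elementary symmetric polynomial of the $x_r$. This holds at the vertices of the cube, and the difference of the two sides is convex in each coordinate. The expectation of the polynomial is at most $(\sum_rEx_r)^k/k!$.

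Fix an item and drop its index. Fix $t$. For $r\le t$, let $Y_r=D_r$ if this demand falls due after period $t$, and $Y_r=0$ otherwise. The $Y_r$ are independent, and $Z_t\le\sum_rY_r$. A given type can contribute for at most $T_a-1\le\tau_a$ values of $r$, so

$$\sum_rE\min(Y_r,b)\le\mu,\qquad\sum_rE(Y_r-b)^+\le\nu. \tag{9}$$

If $b=0$, the item has no emergency orders and its bracket in (3) is at most $p\nu=C_i$. Assume therefore that $b\ge1$. Then (8) applies to $x_r=\min(Y_r,b)/\sigma$.

a. By (8), (9) and (6), the item's bracket in (3) is at most
$$h(m-1)\sigma+p\sigma/m!+p\nu\le mh\sigma+p\nu\le2mC_i.$$
Now add the setup cost from Lemma 2.

b. Let $V_t$ be the sum of $\min(D_r,b)$ since the last order, measured after the decision in period $t$. The emergency rule ensures $V_t\le\beta$, so $(Z_t-\beta)^+\le\sum_r(Y_r-b)^+$. The item's bracket in (3) is thus at most $h(m-1)\sigma+p\nu\le2(m-1)C_i$.

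It remains to bound the cost of emergencies. Put $k=m-3$, so that $k!\ge3n$ and $\beta=(k+2)\sigma$. Before each emergency, $V$ rises from zero to more than $(k+2)\sigma$ in steps of at most $\sigma$. The steps taken from values above $k\sigma$ therefore total more than $\sigma$.

Since $V_t\le\sum_r\min(Y_r,b)$, inequality (8) gives $\Pr\{V_t>k\sigma\}\le1/k!$. Moreover, $V_t$ is independent of $D_{t+1}$. The frequency of emergencies is thus at most $E\min(D,b)/(\sigma k!)$.

Let $\gamma_j$ be the probability of the item's types in $N_j$. These types contribute at most $\min(\gamma_j,2^{-j})$ to $E\min(D,b)/\sigma$, because $b\le\sigma$ and $\mu\le\sigma$. On the other hand,
$$f(N_j,2^j)\ge K(\{i\})\,2^{-j}\big[1-(1-\gamma_j)^{2^j}\big]\ge\tfrac12K(\{i\})\min(\gamma_j,2^{-j}).$$
By Lemma 2, the emergencies of one item cost at most $24M/k!$ per period. Those of all items cost at most $8M$. ∎

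We now turn to lower bounds. Fix an arbitrary policy and a horizon $H>2^{J+2}$. Call $t$ *interior* if $2^{J+1}<t\le H-2^{J+1}$, and let $H'=H-2^{J+2}$ be the number of interior periods.

A demand of type $a=(i,d)$ in period $t$ is *missed* if item $i$ is not ordered in any period $t'$ with $|t'-t|<T_a$. Let $\delta_a$ be the average, over interior $t$, of the probability that such a demand is missed, given that it occurs. Define

$$A^+=\{a:\delta_a\le1/4\},\qquad A^-=\mathcal A\setminus A^+ .$$

The policy pays for the types in $A^+$ through its setup costs, and for those in $A^-$ through its inventory costs. The difficulty in the first case is that it may choose to miss precisely the demands that are expensive to serve.

**Lemma 4.** $\displaystyle\frac1{H'}\sum_{t=1}^HEK(O_t)\ge\frac14M_{A^+}(4)$.

**Proof.** Only demands with types in $A^+$ are considered in this proof. Order these types so that $T_a$ is nondecreasing. Give each period an independent uniform mark on $[0,1]$, which the policy does not see. One demand *precedes* another if its type comes first, or if the types agree and its period has the smaller mark.

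Consider a demand of type $a=(i,d)$ in period $t$, and any $L$ periods that include $t$. Let $P$ be the set of items with a preceding demand in these periods. Let $w_a(L)$ be the expectation of $K(i\mid P)$, given that the demand occurs.

Let $A$ be the set of types before $a$. Adding the demands of type $a$ in order of precedence, and using the symmetry of the periods, we obtain
$$\lambda_aw_a(L)=f(A\cup\{a\},L)-f(A,L).$$
Hence

$$\sum_{a\in A^+}\lambda_aw_a(cT_a)=M_{A^+}(c). \tag{10}$$

For interior $t$, use the $L=4T_a$ periods $t-2T_a+1,\dots,t+2T_a$, and call $K(i\mid P)$ the *price* of the demand.

Fix a period $t'$. List, in order of precedence, the interior demands whose item belongs to $O_{t'}$ and whose period $t$ satisfies $|t-t'|<T_a$. For a listed demand of type $a$, every earlier entry lies within $2T_a-2$ periods of it, so the item of that entry belongs to $P$. By submodularity, the price of each entry is at most its marginal cost given the earlier entries. The listed prices therefore total at most $K(O_{t'})$.

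Summing over $t'$ shows that the total setup cost is at least the total price of the interior demands that are not missed.

Now condition on the occurrence of a demand of type $a=(i,d)$ in period $t$. Given also the mark $\theta$ of this period, items belong to $P$ independently. Let $\alpha_{i'}$ be the probability of the types of item $i'$ that come before $a$. An item $i'\ne i$ is absent from $P$ with probability $(1-\alpha_{i'})^L$, and item $i$ is absent with probability $(1-\alpha_i-\theta\lambda_a)^{L-1}$.

Draw a fresh set $P'$ from this distribution, using the same $\theta$. Then $P\cup P'$ is stochastically smaller than the set that defines $w_a(2L)$. Also, $P'$ is independent of the event that the demand is missed. Pathwise,

$$K(i\mid P)\,\mathbf 1\{\text{not missed}\}\ \ge\ K(i\mid P\cup P')-K(i\mid P')\,\mathbf 1\{\text{missed}\}.$$

Take expectations and average over interior $t$. The left side then has mean at least $w_a(8T_a)-\frac14w_a(4T_a)$. By (10) and Lemma 1b, the setup cost divided by $H'$ is at least
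$$M_{A^+}(8)-\tfrac14M_{A^+}(4)\ge\tfrac14M_{A^+}(4).\qquad∎$$

**Lemma 5.** *If the policy is nonanticipative, then* $\displaystyle\frac1{H'}\sum_{t=1}^H\sum_iEG_i(y_{it})\ge\frac14C(A^-)$.

**Proof.** Fix an item and drop its index. Let $z_t=y_t-E\xi$, let $X_t=D_1+\dots+D_t$, and put $Q_t=z_t+X_t$. The sequence $Q_t$ changes only when the item is ordered. By (2), $G(y_t)\ge hz_t^++pz_t^-$. Here $z_t^+$ is the length of the interval $(X_t,Q_t]$, and $z_t^-$ is the length of $(Q_t,X_t]$.

Suppose that a demand of type $a$ in an interior period $t$ is missed. Then $Q$ is constant on the periods $t-T_a,\dots,t+T_a-1$. Consider the point $x=X_{t-1}+u$, where $0<u\le d_a$.

- If $u\le z_{t-1}$, then $x\in(X_r,Q_r]$ for the $T_a$ periods $r=t-T_a,\dots,t-1$.
- If $u>z_{t-1}$, then $x\in(Q_r,X_r]$ for the $T_a$ periods $r=t,\dots,t+T_a-1$.

Different demands correspond to disjoint ranges of $x$.

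For $u>0$, let $\pi(u)$ be the average of $\Pr\{z_{t-1}\ge u\}$ over interior $t$. Let $e(u)$ be the corresponding average of
$$\sum_{a\in A^-,\ d_a\ge u}\tau_a\Pr\{\text{a demand of type }a\text{ occurs in }t\text{ and is missed, and }z_{t-1}\ge u\},$$
where the sum is over the types of this item. Define $l(u)$ in the same way with $z_{t-1}<u$. Since $\tau_a\le T_a$,

$$\frac1{H'}\sum_tEz_t^+\ge\max\Big\{\int e,\ \int\pi\Big\},\qquad\frac1{H'}\sum_tEz_t^-\ge\int l .$$

Write $W=W_{iA^-}(u)$. The definition of $A^-$ gives $e+l\ge W/4$. Because $D_t$ is independent of $z_{t-1}$, we also have $e\le\pi W$. Wherever $W>0$, it follows that

$$\frac h2(e+\pi)+pl\ \ge\ \frac eW\cdot\frac{h(1+W)}2+\frac lW\cdot pW\ \ge\ \frac14\psi(W).$$

Integrate over $u$ and sum over the items. ∎

## 3. THE ALGORITHM AND ITS COMPLEXITY

By Lemmas 3–5, we need a schedule with two properties: $M\le M_{A^+}(4)+C(A^-)$ for every partition of the types, and $C(\mathcal A)$ at most a constant multiple of $M$. We build one level at a time, beginning with the most urgent demands.

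A set of types is an *upper set* if, whenever it contains a type, it contains all larger sizes of the same item. At stage $j$, the *value* of an unassigned type $a=(i,d)$ is

$$v_j(a)=d\big[\psi_i(w+2^j\lambda_a)-\psi_i(w)\big],\qquad w=\sum_{a'}\lambda_{a'}\min(\tau_{a'},2^j). \tag{11}$$

The sum is over the larger sizes of item $i$, with $\tau_{a'}=\infty$ for types not yet assigned. We write $v_j(A)=\sum_{a\in A}v_j(a)$.

### Algorithm

*Step 0.* Let $j_0$ be the largest nonpositive integer with
$$2^{j_0}\sum_ip_iED_i<\tfrac14\min_{a=(i,d)}\lambda_aK(\{i\}).$$
Let $J$ be the smallest positive integer with $2^J\min(p_i,h_i/2)>K(\{i\})$ for all $i$. Set $U:=\emptyset$.

*Step 1.* For $j=j_0,\dots,J$:

1. Find an upper set $A\supseteq U$ that minimizes $\Phi_j(A)=f(A,4L_j)-v_j(A\setminus U)$.
2. Give level $j$ to the types in $A\setminus U$, and set $U:=A$.

*Step 2.* Return the calendar policy of the resulting schedule.

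No type is assigned at stage $j_0$. Indeed, $v_j(a)\le2^jp_id_a\lambda_a$, while $f(A,4)\ge\lambda_aK(\{i\})/4$ for any $a=(i,d)\in A$. All remaining types are assigned at stage $J$, because then $v_J(a)>\lambda_aK(\{i\})\ge f(\{a\},4L_J)$. The set chosen at stage $j$ is $\mathcal A_j$.

The next lemma shows that the restriction to upper sets costs nothing.

**Lemma 6.** *At stage $j$, let $U'\supseteq U$ be an upper set. The minimum of $\Phi_j$ over all sets $A$ with $U\subseteq A\subseteq U'$ is attained at an upper set.*

**Proof.** Take a minimizer $A$ of largest cardinality. Suppose that $a\in A$, while a larger size $a'$ of the same item is not in $A$. Then $a\notin U$ and $a'\in U'\setminus U$.

The function $f(A,L)$ is concave in the total probability $\alpha_i$ of that item's types in $A$. By this concavity, the minimality of $A$, and the concavity of $\psi_i$, in that order,

$$\frac{f(A\cup\{a'\},4L_j)-f(A,4L_j)}{\lambda_{a'}}\le\frac{f(A,4L_j)-f(A\setminus\{a\},4L_j)}{\lambda_a}\le\frac{v_j(a)}{\lambda_a}\le\frac{v_j(a')}{\lambda_{a'}}.$$

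The last step holds because $a'$ has the larger size, and its increment of $\psi_i$ in (11) is taken over an interval further to the left. Thus $A\cup\{a'\}$ is also a minimizer, a contradiction. ∎

**Lemma 7.** *The schedule produced by the algorithm satisfies*

a. *$M\le M_{A^+}(4)+C(A^-)$ for every partition of $\mathcal A$ into $A^+$ and $A^-$;*

b. *$C(\mathcal A)\le4M$.*

**Proof.** Put $v(a)=v_{\ell(a)}(a)$. Since levels do not increase with size, $v(a)$ is the increment of $C$ when $a$ is added to all larger sizes of its item. Hence $v(\mathcal A)=C(\mathcal A)$. Omitting some of the larger sizes can only raise this increment, so $v(A)\le C(A)$ for every $A$.

a. By Lemma 6, $\Phi_j(\mathcal A_j)\le\Phi_j(\mathcal A_{j-1}\cup A_j^+)$. Together with the submodularity of $f$, this gives

$$f(\mathcal A_j,4L_j)-f(\mathcal A_{j-1},4L_j)\le f(A_j^+,4L_j)-f(A_{j-1}^+,4L_j)+v(A_j^-\setminus A_{j-1}^-).$$

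Summing over $j$ proves part a.

b. Let $j_0<j\le J$ and $B=\mathcal A_j\setminus\mathcal A_{j-1}$. Passing from stage $j-1$ to stage $j$ doubles the length of the interval in (11) and does not move its left endpoint to the left. Hence $v(B)\le2v_{j-1}(B)$. Since $\Phi_{j-1}(\mathcal A_{j-1})\le\Phi_{j-1}(\mathcal A_j)$,

$$v(B)\le2\big[f(\mathcal A_j,4L_{j-1})-f(\mathcal A_{j-1},4L_{j-1})\big].$$

The brackets with $j\le0$ add up to $f(\mathcal A_0,4)\le f(\mathcal A_0,2)$. For $j\ge1$ we have $4L_{j-1}=2L_j$. Therefore $C(\mathcal A)\le2M_{\mathcal A}(2)\le4M$. ∎

Apply Lemmas 4, 5 and 7a to an arbitrary policy and let $H\to\infty$. This yields

$$M\le4c^*. \tag{12}$$

By Lemmas 3 and 7b, the nominal cost of the calendar policy is, in both cases of (1), at most

$$G^0+(12+8m)M\le(49+32m)c^*. \tag{13}$$

### Reduction to (s, S) Policies

Under the calendar policy, every item is back at $S_i$ after each multiple of $2^J$. Moreover, its orders depend only on the date and its own demands since then. Consider all policies with these two properties and the same levels $S_i$.

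For such policies, the event $i\in O_t$ is independent of $O_t\setminus\{i\}$. Hence
$$EK(O_t)=EK(O_t\setminus\{i\})+k_i(t)\Pr\{i\in O_t\},\qquad k_i(t)=EK(i\mid O_t\setminus\{i\})\ge0 .$$

With the other items' rules held fixed, minimizing the nominal cost over the rule of item $i$ is therefore a single item dynamic program. It has $2^J$ periods, deterministic setup costs $k_i(t)$, and the shortfall $Z$ as its state.

The one-period cost $p_i(Z-\beta_i)^+$ is nondecreasing in $Z$. The cost of ordering, including all later costs, does not depend on $Z$. By backward induction, the cost of not ordering is nondecreasing in $Z$, so it is optimal to order exactly when $Z$ reaches a threshold that depends on $t$.

We replace the rules of the $n$ items by these threshold rules, one item at a time. No replacement increases the nominal cost. Afterwards, each item orders up to $S_i$ when its position is at or below a level $s_i(t)$, where $s_i(t)=-\infty$ is allowed.

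### Complexity of the Algorithm

We take the $y_i^*$ as given. The input consists of the rational numbers $h_i$, $p_i$, $K(\{i\})$ and the lists of types with their probabilities. The number of stages, $\kappa=J-j_0+1$, is polynomial in the length of this input.

Each stage minimizes a submodular function over a lattice of sets. This takes polynomially many arithmetic operations and function evaluations (Schrijver 2000). The algorithm is thus deterministic and polynomial whenever $F$ can be evaluated efficiently.

Suppose next that only values of $K$ are available. Fix a stage and put $L=4L_j$. Let $x_i(A)=1-(1-\alpha_i)^L$, and let $\bar k=\lceil\log_2(1/\min_a\lambda_a)\rceil$, so that every nonzero $x_i(A)$ is at least $2^{-\bar k}$.

Draw $\theta\in[0,1]^n$ as follows. Choose an item $i$ and $k\in\{0,\dots,\bar k\}$ uniformly. Draw $\theta_i$ uniformly from $[0,2^{-k}]$, and the other coordinates uniformly from $[0,1]$. The density of $\theta$ is
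$$q(\theta)=\frac1{n(\bar k+1)}\sum_{i,k}2^k\,\mathbf 1\{\theta_i\le2^{-k}\}.$$
Then
$$Y(A)=K(\{i:\theta_i\le x_i(A)\})/q(\theta)$$
has mean $F(A,L)$, and it is submodular on the lattice of upper sets.

If $0<\theta_i\le x_i(A)$, then $1/q(\theta)\le2n(\bar k+1)x_i(A)$. Also, $x_i(A)K(\{i\})\le F(A,L)$. By subadditivity,
$$0\le Y(A)\le2n^2(\bar k+1)F(A,L).$$
There are at most $2^{|\mathcal A|}$ upper sets. By Hoeffding's inequality, polynomially many samples therefore give a submodular estimate of $f$ with relative error at most $\eta=\varepsilon/(16\kappa)$ on all of them, at all stages, with any prescribed high probability.

Run Step 1 with these estimates, keeping the known outcomes of stages $j_0$ and $J$. By Lemma 6, each comparison in the proof of Lemma 7 can be made with an upper set. At stage $j$, all sets involved are contained in $\mathcal A_{j+1}$, and
$$f(\mathcal A_{j+1},4L_j)\le2f(\mathcal A_{j+1},4L_{j+1})\le2M$$
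by Lemma 1. Each comparison is thus in error by at most $4\eta M$. In place of (12) and Lemma 7b we obtain
$$(1-\varepsilon/4)M\le4c^*,\qquad C(\mathcal A)\le4(1+\varepsilon/8)M.$$
For $\varepsilon\le1$, the bound (13) grows by a factor of at most $1+\varepsilon$.

We have proved the following theorem.

**Theorem 1.** *Let demands be independent across items and i.i.d. over time, with finitely many nonnegative integer values. Let holding and backlogging costs be linear, let $K$ be monotone and submodular, and define $m$ by (1).*

a. *The calendar policy returned by the algorithm has average cost at most $(49+32m)c^*$. Moreover, $c^*\ge M/4$.*

b. *The same cost bound is met by a policy in which each item $i$ follows its own $(s_i(t),S_i)$ rule, where $s_i(t)$ has period $2^J$.*

c. *Suppose that the $y_i^*$ are given and that $K$ can be evaluated. For $\varepsilon,\zeta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\zeta$, a calendar policy with cost at most $(1+\varepsilon)(49+32m)c^*$. The number of arithmetic operations, random draws and evaluations of $K$ is polynomial in the input length, $1/\varepsilon$ and $\log(1/\zeta)$.*

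The polynomial bound applies to the calendar policy. The dynamic programs that convert it to the form in part b have $2^J$ periods, which need not be polynomial in the input length.

## 4. EXAMPLES

Two examples show why the reorder levels must depend on the date, and why a new lower bound is needed. In both, $\xi_i=0$, $p_i=h_i$, and $K(B)=1$ for every nonempty $B$. Thus $m=1$.

**Example 1.** Let each demand equal 1 with probability $1/2$ and 0 otherwise, and let $h_i=n^{-2}$ with $n\ge2$. Ordering all items up to zero every $T=\lceil\sqrt n\rceil$ periods costs at most
$$\frac1T+\frac{T-1}{4n}\le\frac5{4\sqrt n}.$$

Now let each item follow a time-invariant $(s_i,S_i)$ policy, with $\Delta_i=S_i-s_i$. In steady state, the items order independently with probabilities $1/(2\Delta_i)$, and item $i$ has inventory cost at least $h_i(\Delta_i-1)/4$.

If $\sum_i1/\Delta_i\ge1$, the setup cost is at least $1-e^{-1/2}$. Otherwise $\sum_i\Delta_i\ge n^2$, and the inventory cost is at least $1/8$. Every such policy therefore loses a factor of order $\sqrt n$.

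**Example 2.** Let each demand equal 1 with probability $1/n$ and 0 otherwise, and let $h_i=1$. Divide the setup cost into shares $k_i\ge0$ with $\sum_ik_i=1$, as in Atkins and Iyogun (1988). The single item problem with setup cost $k_i$ has optimal cost at most $k_i/n$, so the resulting lower bound is at most $1/n$.

However, whenever item $i$ has a demand in period $t$, either an order is placed or $|y_{i,t-1}|+|y_{it}|\ge1$. Hence $c^*\ge(1-e^{-1})/2$. The allocation bound is off by a factor of order $n$, whereas (12) and (13) place $c^*$ between $M/4$ and $20M$.

## 5. UNBOUNDED DEMANDS; MAKE-TO-ORDER SYSTEMS; ROUTING COSTS

Suppose that the $D_i$ are integer valued with finite means but unbounded, as in the Poisson case. Choose cutoffs $\bar d_i$ with $\sum_iK(\{i\})\Pr\{D_i>\bar d_i\}\le\varepsilon$. Form types only from the sizes up to $\bar d_i$, and order immediately after any larger demand. The proofs use only the demands that have types, so they are unaffected. Parts a and b of Theorem 1 then hold with an additive $\varepsilon$.

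When no stock can be held, the comparison extends to a planner who knows all demands in advance.

**Corollary 1.** *In the model of Section 1, let $\xi_i=0$ and require $y_{it}\le0$. There is a calendar policy whose average cost is at most 56 times the limiting average cost (a limit inferior) of the best clairvoyant plan.*

**Proof.** Run the algorithm with $h_i=2p_i$. Then $\psi_i(w)=p_iw$ and $S_i=0$. Lemma 4 does not use nonanticipativity. Neither does Lemma 5 in this case, because $e(u)=0$. Hence (12) holds with the clairvoyant cost in place of $c^*$.

A demand of type $a$ waits $(T_a-1)/2\le\tau_a/2$ periods on average. The policy therefore costs at most $12M+C(\mathcal A)/2\le14M$. ∎

Next, let the items be retailers served from a depot by a vehicle of unlimited capacity. Let $K(B)$ be the length of a shortest tour from the depot through $B$. On a tree network, $K$ is monotone and submodular, and $F$ has a closed form. Theorem 1a thus applies to this stochastic inventory routing problem, with a deterministic polynomial algorithm.

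In a general metric, one can first draw a dominating tree metric with expected stretch $O(\log n)$ (Fakcharoenphol, Rao and Talwar 2004). The proof of (12) bounds $M$ by four times the limit inferior of any policy's average cost on the tree. Fatou's lemma then gives an expected cost of $O(m\log n)c^*$.

Several questions remain. Independence across items is used in Lemmas 1c and 4 and in the reduction to $(s,S)$ form, and we claim nothing for correlated items. We do not know whether $m$ can be replaced by an absolute constant. We have not optimized the constants or tested the policies numerically.

## APPENDIX

### Comparison With Existing Results

Running the single item algorithm separately for each item, with setup cost $K(\{i\})$, gives the elementary guarantee $nc^*$. John et al. (2025) bound the loss of decoupled policies when the ordering cost lies between affine functions. Hu (2026) proves a factor of $5/2$ for one-warehouse multi-retailer systems under conditions on the cost parameters; each retailer there has a separate setup cost. The method of Ata, van Eekelen and Zhong (2025) performs well on test problems with one joint setup cost and up to 50 items, but has no error bound.

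For deterministic, time-varying demands, submodular setup costs were studied by Cheung et al. (2016), Nagarajan and Shi (2016), Bosman and Olver (2020), and Levi, Perakis and Zhang (2026). Bosman and Olver obtain a factor that is doubly logarithmic in the smaller of the horizon and the number of items. Corollary 1 shows that a constant is attainable in the make-to-order model when demands are independent and identically distributed over time, even without knowing them in advance. In discrete time, it extends the constant guarantee of Mari et al. (2024) from trees to all monotone submodular costs. Theorem 1 also allows stock and lead times.

Several ingredients come from earlier work:

- Nested sets with power-of-two intervals, found by submodular minimization, come from the deterministic theory of Federgruen and Zheng (1992).
- Replacing inventory costs by time windows follows Nagarajan and Shi (2016) and Bosman and Olver (2020).
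- The prices in Lemma 4 are the greedy marginal costs of Edmonds (1970).
- Comparison with an independent copy of the demand is in the spirit of Gupta et al. (2004).
- The unit-by-unit accounting in Lemma 5 follows Axsäter (1990).
- Inequality (8) uses the device of Schmidt, Siegel and Srinivasan (1995).
- The estimator in Section 3 is a variant of the importance sampling of Karp, Luby and Madras (1989).

To our knowledge, the new elements are the scaling properties in Lemmas 1 and 2, the resulting bound in Lemma 4 against policies that choose which demands to miss, and the assignment of intervals to demand sizes through (11).
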